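# Markovianity in Place of Smoothness: Minimax Inference for Arbitrary Diffusions from Sparse Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance of a Gaussian Markov process factorizes, and this has been proposed as a substitute for smoothness in functional data analysis. We show that the substitution works without Gaussianity, and for the whole transition law. The reason is a universal inequality. For every real continuous strong Markov process, conditional distribution functions on the rank scale have bounded variation in time, with an explicit bound that does not depend on the process. Suppose that the one-time marginals have bounded variation in time. Then the transition function can be estimated from $n$ curves, each seen at two random times, at rate $n^{-1/5}$. Given also a fourth moment, the covariance can be estimated in operator norm from $r$ noisy observations per curve at rate $n^{-1/2}+(nr)^{-1/3}$. Both rates are minimax up to logarithms. No smoothness, ellipticity, boundedness or time-homogeneity of the coefficients is required.

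## 1 Introduction

### 1.1 Markovianity beyond the Gaussian case

When each curve is seen at a few random times, some assumption must carry information from one time to another. Usually this is smoothness of the covariance (Yao et al., 2005). Minimax rates are then bivariate in general (Yan and Yao, 2026) and univariate under tensor-product smoothness (Cai and Yuan, 2010). If Gaussian curves are known only to be as regular in mean square as Brownian motion, the rate is $n^{-1/4}$ up to a logarithm, even for the leading principal component (Belhakem, 2026).

Naepels and Panaretos (2026) proposed that the Markov property can take over this role. A Gaussian Markov covariance has the form $f(s)g(t)$ for $s\le t$, and they build an estimator that respects this form. Their guarantees still rest on Gaussianity and on a modulus of continuity. For a Lipschitz kernel and noisy data they obtain the rate $n^{-1/5}$ in sparse designs and $n^{-1/3}$ in dense ones.

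This leaves open whether Markovianity itself provides parsimony, or only its Gaussian, rank-one form. The covariance of a nonlinear diffusion need not have a finite-rank factorization. Nor does it determine the law. For that one needs the transition function, which has four arguments.

Existing work on sparse data specifies how the coefficients depend on the state (Mohammadi et al., 2021) or retains Gaussianity (Aue et al., 2026). Markov models are also used to join fragments of curves (Delaigle and Hall, 2016; Zhou and Müller, 2025). Nonparametric transition estimates are available for regular, time-homogeneous diffusions (Gobet et al., 2004; Comte and Marie, 2024). We know of no earlier rate for sparsely observed diffusions with unrestricted dynamics.

### 1.2 Contributions

- **A universal variation inequality.** The forecast probability that a diffusion lies below a given quantile has bounded variation in the forecast horizon. The bound is the same for every diffusion, and its leading constant is sharp (Section 2).

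- **The transition law from two points per curve.** An explicit estimator, which requires no knowledge of the process, converges at rate $n^{-1/5}$ up to logarithms. The exponent is optimal (Theorem 4.1).

- **The covariance at a univariate rate.** A thresholding estimator attains $n^{-1/2}+(nr)^{-1/3}$ up to logarithms in every sampling regime, and this is optimal (Theorem 4.2).

The estimators are defined in Section 3. The appendix contains the proofs.

### 1.3 Background and notation

**Observations.** Let $X=\{X_t:t\in[0,1]\}$ be a jointly measurable real process. We observe
$$Y_{ij}=X^{(i)}_{t_{ij}}+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le r,\qquad r\ge2 .$$
The $X^{(i)}$ are copies of $X$, the times are uniform on $[0,1]$, and the errors are identically distributed and centered, with variance $\nu^2$. All of these are independent.

**Targets.** Write $F_t$ and $Q_t$ for the distribution and quantile functions of $X_t$. We estimate
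$$G_{s,t}(y\mid x)=\mathbb P(X_t\le y\mid X_s=x)\quad(s<t),\qquad K(s,t)=\mathbb E X_sX_t .$$
We take a jointly measurable version of $G$. The kernel $K$ is the covariance when $X$ is centered.

**Notation.** $W_q(\xi,\xi')$ is the Wasserstein distance between the laws of $\xi$ and $\xi'$, that is, the $L^q$ distance between their quantile functions. We put $L=\log n$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $r$.

## 2 The Markov property as a variation constraint

**Definition 2.1.** A Markov process belongs to $\mathcal M$ if its two-time laws are totally positive. That is,
$$\det\big[\mathbb P(X_s\in A_i,\ X_t\in B_j)\big]_{i,j\le k}\ge0$$
for all $s<t$, all $k$, and all intervals $A_1<\dots<A_k$ and $B_1<\dots<B_k$, single points included.

**Proposition 2.2** (Karlin and McGregor, 1959). *Every real strong Markov process with continuous paths, time-homogeneous or not, belongs to $\mathcal M$.*

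The class also contains birth-and-death chains and Gaussian Markov processes with nonnegative covariance. Our first result holds throughout $\mathcal M$. A monotone sequence of times may be increasing or decreasing.

**Theorem 2.3.** *Let $X\in\mathcal M$ have continuous marginals, and put $U_t=F_t(X_t)$. For every monotone sequence $t_0,\dots,t_m$ and every $y\in(0,1)$, almost surely*
$$\sum_{j=1}^m\big|\mathbb P(U_{t_j}\le y\mid X_{t_0})-\mathbb P(U_{t_{j-1}}\le y\mid X_{t_0})\big|\le\frac12\log\frac{e}{|y-U_{t_0}|}.$$
*The factor $1/2$ cannot be reduced.*

The next result leaves the rank scale and allows atoms. It says that, up to a logarithm, forecasts vary no more than the marginals do.

**Theorem 2.4.** *Let $X\in\mathcal M$, let $t_0,\dots,t_m$ be monotone, and let $\xi_j$ be a nondecreasing function of $X_{t_j}$. Suppose $1\le q<\infty$ and $\|\xi_j\|_{2q}\le B$ for all $j$. Put*
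$$\kappa_q=\min\big\{\|\xi_0\|_q,\ \|\max_j\xi_j-\min_j\xi_j\|_q\big\}.$$
*Then, for every integer $N\ge2$,*
$$\Big\|\sum_{j=1}^m\big|\mathbb E[\xi_j-\xi_{j-1}\mid X_{t_0}]\big|\Big\|_q\le14\log(eN)\Big[\kappa_q+\sum_{j=1}^mW_q(\xi_{j-1},\xi_j)\Big]+\frac{16(m+1)B}{N^{1/(2q)}}.$$

To see why this matters, note that for $s\le u\le t$ the Markov property gives
$$K(s,t)=\mathbb E\big[\,\mathbb E[X_s\mid X_u]\;\mathbb E[X_t\mid X_u]\,\big].$$
Thus $K$ is a mixture of products $f(s)g(t)$, and Theorem 2.4 controls the variation of both factors. This is the non-Gaussian counterpart of the factorization.

**Remark 2.5.** For an Itô process with square-integrable drift and diffusion coefficient, the mixed variation of $K$ can be bounded directly in terms of those coefficients. The theorems above need no such bounds. They also apply to indicator functions, which the transition function requires.

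**Remark 2.6.** The proofs use a weighted Gini mean difference as a Lyapunov function. Order-based potentials control total movement in averaging dynamics in Chazelle (2011) and Hendrickx and Tsitsiklis (2013). The new ingredient here is a weight that isolates the flux through a single level, with a bound free of the number of states. Related qualitative properties of general diffusions are the decrease of zero-crossings (Evans and Williams, 1999) and compactness (Lowther, 2009).

## 3 Estimation under Markov constraints

### 3.1 A basis adapted to the Markov property

Let $D$ be a dyadic interval with halves $D^-$ and $D^+$ of length $\delta$. The squares $R_D=D^-\times D^+$ tile $\{s<t\}$ up to a null set. On $R_D$, the midpoint of $D$ separates the two times.

Each half carries its orthonormal Haar basis, in which the constant function counts as a level of its own. We use the tensor products $\phi$ on each $R_D$. A *block* is the set of products on one square with a given pair of levels. Its members have disjoint supports, with common side lengths $\ell,\ell'$ and area $\alpha=\ell\ell'$. There are $\delta^2/\alpha$ of them.

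Tensor wavelets are the standard tool for mixed regularity (Neumann, 2000). Belhakem (2026) uses them for covariances.

### 3.2 The transition estimator

Take $r=2$ and $\nu=0$. Let $N$ be the power of two in $[n^{1/5},2n^{1/5})$. Put $C_1=[0,1/N]$ and $C_i=((i-1)/N,i/N]$ for $2\le i\le N$.

1. Use the first observation of each of the first $\lfloor n/2\rfloor$ curves. For $t\in C_b$, let $\widehat F_t$ be the empirical distribution function of those observed at times in $C_b$. If there are none, use any fixed distribution function. Write $\widehat U_t=\widehat F_t(X_t)$.

2. Let $\mathcal E$ be the set of basis functions with $\alpha\ge\delta/N^2$. For $v\in[0,1]$ put
$$\widehat M_{i,v}=\sum_{\phi\in\mathcal E}\phi\cdot\tfrac12\operatorname{mean}\big[\phi(S,T)\,\mathbf 1\{\widehat U_S\in C_i,\ \widehat U_T\le v\}\big].$$
The mean runs over the remaining curves, and $S<T$ are the two times of a curve.

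3. Clip $\widehat M_{i,v}(s,t)/\widehat M_{i,1}(s,t)$ to $[0,1]$, using $0$ if the denominator is not positive. Let $\widehat g_i(s,t,\cdot)$ be its nondecreasing rearrangement in $v$. Set
$$\widehat G_{s,t}(y\mid x)=\widehat g_i\big(s,t,\widehat F_t(y)\big)\quad\text{when }\widehat F_s(x)\in C_i.$$

### 3.3 The covariance estimator

Let $B\ge\sup_t\|X_t\|_4$ and put
$$\epsilon_{n,r}=n^{-1/2}+(nr)^{-1/3}.$$
Let $\delta_0$ be the power of two in $(\epsilon_{n,r}/2,\epsilon_{n,r}]$. Retain the basis functions with $\delta\ge\delta_0$ and $\alpha\ge n^{-3}$. Add the normalized indicators of the dyadic diagonal squares of side $\delta_0$.

For each retained $\phi$, form
$$Z_i(\phi)=\frac1{r(r-1)}\sum_{j\ne j'}Y_{ij}Y_{ij'}\,\phi(t_{ij},t_{ij'}).$$
Let $\widetilde\theta_\phi$ be the median of the means of the $Z_i(\phi)$ over $k=\lceil40L\rceil$ disjoint groups of $\lfloor n/k\rfloor$ curves (see Lugosi and Mendelson, 2019). Define
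$$\tau_\phi=8(B^2+\nu^2)\sqrt{\frac kn\Big(\ell+\frac1r\Big)\Big(\ell'+\frac1r\Big)},\qquad \widehat K=\sum_\phi\widetilde\theta_\phi\,\mathbf 1\{|\widetilde\theta_\phi|>2\tau_\phi\}\,\phi$$
on $\{s\le t\}$, and extend $\widehat K$ by symmetry. Any upper bound on $B^2+\nu^2$ may be used in its place.

## 4 Rates of convergence

We use two assumptions on the one-time marginals. The sums are over an arbitrary partition of $[0,1]$.

- **(K)** Each $F_t$ is continuous, and $\sum_j\|F_{t_j}-F_{t_{j-1}}\|_\infty\le V$.
- **(W)** $\sup_t\|X_t\|_4\le B$ and $\sum_jW_2(X_{t_{j-1}},X_{t_j})\le V$.

Neither restricts the dependence between times, and neither estimator uses $V$. For example, both hold with $V=0$ for the reflected diffusion on $[0,1]$ with generator $\partial_x(a(t,x)\partial_x)$ and uniform initial law. Here $a$ may be any measurable function between two positive constants, and these constants enter none of our bounds.

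### 4.1 The transition function

We use the loss
$$\mathcal L(\widehat G)=\iint_{s<t}\iint\big|\widehat G_{s,t}(y\mid x)-G_{s,t}(y\mid x)\big|\,dF_t(y)\,dF_s(x)\,ds\,dt .$$
This is the average $L^1$ error of the forecast distribution function on the rank scale.

**Theorem 4.1.** *Let $r=2$ and $\nu=0$. There are universal constants $c,C,n_0$ such that, for $n\ge n_0$ and $V\ge0$,*
$$c\,(n\log n)^{-1/5}\le\inf_{\widetilde G}\sup_X\mathbb E\mathcal L(\widetilde G)\le\sup_X\mathbb E\mathcal L(\widehat G)\le C(1+V)\,n^{-1/5}\log^3n .$$
*The suprema are over $X\in\mathcal M$ satisfying (K). The lower bound already holds for continuous strong Markov processes with uniform marginals.*

The exponent reflects parabolic scaling. The dynamics can be altered independently on $h^{-3}$ space-time cells of width $h$ and duration $h^2$. Each alteration changes the forecasts issued from its cell by order $h$. The upper bound shows that the forecast horizon, although a further argument of $G$, costs only logarithms.

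### 4.2 The covariance

For an interval $D$, let $\omega_D$ be the supremum of $\|\max_{t\in T}X_t-\min_{t\in T}X_t\|_2$ over finite $T\subset D$. For the $L^2$ loss we need one more condition.

- **(Q)** For every $j$, the sum of $\omega_D^2$ over the dyadic intervals of length $2^{-j}$ is at most $V^2$.

This says that the paths are on average no rougher than Brownian motion.

**Theorem 4.2.** *Let $X\in\mathcal M$ satisfy (W), and let $r\ge2$ and $n\ge n_0$. With probability at least $1-1/n$,*
$$\|\widehat K-K\|_{\rm op}\le C\epsilon_{n,r}\log^2n ,$$
*and, if (Q) also holds,*
$$\|\widehat K-K\|_{2}\le C\epsilon_{n,r}\log^{5/2}n .$$
*Conversely, let the errors be Gaussian and $B,V,\nu>0$. For every estimator $\widetilde K$ there is a continuous $X\in\mathcal M$ satisfying (W) and (Q) such that $\|\widetilde K-K\|_{\rm op}\ge c\,\epsilon_{n,r}$ with probability at least $c$. The constants depend only on $B,V,\nu$.*

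Nondegenerate Gaussian Markov processes with mean zero and Lipschitz covariance satisfy (W) and (Q). For noisy data the $L^2$ rates compare as follows, ignoring logarithms.

| Design | Naepels and Panaretos (2026), Gaussian and Lipschitz | Theorem 4.2, under (W) and (Q) |
|---|---|---|
| Sparse | $n^{-1/5}$ | $n^{-1/3}$ |
| Dense | $n^{-1/3}$ | $n^{-1/2}$ for $r\gtrsim n^{1/2}$ |

### 4.3 The role of the assumptions

**Remark 4.3.** Let $Z,Z'$ be independent standard normal variables. Let $b(t)$ be a deterministic $\{0,1\}$-valued step function on $m\gg nr$ equal intervals. Then:

- $(1+b(t))Z$ lies in $\mathcal M$, but its marginals can have large variation.
- $(2b(t)-1)Z$ is Markov with constant marginals, but is not totally positive.
- $b(t)Z+(1-b(t))Z'$ has constant marginals and totally positive pairs, but is not Markov in general.

In each family most intervals contain no observation, so $K$ cannot be estimated uniformly consistently. None of the three assumptions can therefore be dropped.

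**Remark 4.4.** The $L^2$ bound fails without (Q). Take $m=\lceil r\sqrt n\rceil$ equal intervals, carrying independent pieces of the process. On the two halves of each interval, let $X$ take standard normal values that are either equal or independent. The choice is invisible unless some curve is observed in both halves, which has probability at most $1/4$. Assouad's lemma gives a squared $L^2$ risk of at least $c/m$.

## 5 Concluding remarks

For scalar processes that cannot jump over states, Markovianity and bounded variation of the marginals suffice for polynomial rates from sparse data. The covariance is then, up to logarithms, as easy to estimate in operator norm as a univariate function of bounded variation. The transition function, which with the marginals determines the law, has minimax exponent $1/5$.

We have not optimized the logarithms. Theorem 4.1 treats exact observations with $r=2$, and its analogues for noisy data or growing $r$ remain open. Our arguments use the order of the real line and do not cover vector-valued processes.

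## Appendix A: Proofs and technical details

### A.1 Total positivity and ranks

By the strong Markov property we mean the following. For each $t$ and Borel set $A$ there is a measurable $h$ with $\mathbb P(X_t\in A\mid\mathcal F_\tau)=h(\tau,X_\tau)$ for all stopping times $\tau\le t$ of the usual filtration.

*Proof of Proposition 2.2.* We recall the classical argument. Take independent copies $X^1,\dots,X^k$ and càdlàg martingales $M^{ij}_v=\mathbb P(X^i_t\in B_j\mid\mathcal F^i_v)$. The rows are independent, so $\det M_v$ is a bounded martingale.

Let $\tau$ be the first time in $[s,t]$ at which two copies meet, or $t$ if none do. By optional stopping, the determinant in Definition 2.1 equals
$$\mathbb E\big[\mathbf 1\{X^i_s\in A_i\ \forall i\}\det M_\tau\big].$$
With the other copies frozen, $\tau$ is a stopping time for $X^i$. Hence $M^{ij}_\tau=h_j(\tau,X^i_\tau)$, and a meeting makes two rows equal. Without a meeting the order is preserved, so $\det M_\tau=\det[\mathbf 1_{B_j}(X^i_t)]\in\{0,1\}$. ∎

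**Resampling.** To *resample on an interval $J$* is to send points of $J$ to a uniform point of $J$, leaving the other points fixed. This kernel $P$ is symmetric and preserves Lebesgue measure. Its action on functions is $\mathsf E_J$, which replaces a function on $J$ by its mean over $J$. Such kernels also describe quantile processes in Boubel and Juillet (2022).

For ordered points and sets, $\det[P(x_i,B_j)]$ either has two equal rows or equals the product of its diagonal entries. By the composition formula (Karlin, 1968), any process built from finitely many resamplings at deterministic times lies in $\mathcal M$.

**Ranks.** Call a matrix TN if all its minors are nonnegative. Given monotone times and independent uniform variables $\zeta_j$, put
$$U_j=(1-\zeta_j)F_{t_j}(X_{t_j}-)+\zeta_jF_{t_j}(X_{t_j}).$$
Then $(U_j)$ is a Markov chain with uniform marginals, and $X_{t_j}=Q_{t_j}(U_j)$. For functions of $X$, conditioning on $U_0$ is the same as conditioning on $X_{t_0}$.

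For any $N$ equal cells $C_1,\dots,C_N$, the matrix $[\mathbb P(U_{j-1}\in C_i,U_j\in C_{i'})]$ is TN. To see this, cut the line at the points $Q_{t_j}(i/N)$, making each cut point a piece of its own. The probability of $U_j\in C_i$ given $X_{t_j}$ is almost surely constant on each piece. These constants form a matrix with no two nonzero entries in strictly opposite order, and such a matrix is TN. Do the same at $t_{j-1}$ and apply the Cauchy–Binet formula.

### A.2 A Lyapunov function

Fix $\eta\in(0,1/2)$. For $a,b,y\in[0,1]$ define
$$\rho=\max\{|a-y|,|b-y|,\eta\},\qquad\kappa=\min\{\rho,y,1-y\},\qquad\gamma_y(a,b)=\frac{4\kappa}{(\rho+\kappa)^2},$$
$$\Psi_y(p)=\frac18\int_0^1\!\!\int_0^1|p(a)-p(b)|\,\gamma_y(a,b)\,da\,db .$$
The partial derivatives of $4\kappa/(\rho+\kappa)^2$ in $\rho$ and $\kappa$ are $-8\kappa/(\rho+\kappa)^3$ and $4(\rho-\kappa)/(\rho+\kappa)^3$. Since $\rho$ and $\kappa$ are 1-Lipschitz in $y$,
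$$\gamma_y\le1/\rho,\qquad|\partial_y\gamma_y|\le6/\rho^2,\qquad\gamma_0=\gamma_1=0.\tag{1}$$

For $y\in[\eta,1-\eta]$ and almost every $b$, we also have
$$2\gamma_y(b,b)-\int_0^1|\partial_b\gamma_y(a,b)|\,da\ \ge\ \frac2\eta\,\mathbf 1\{|b-y|<\eta\}.\tag{2}$$
Indeed, if $|b-y|<\eta$, the derivative vanishes and $\gamma_y(b,b)=1/\eta$. Otherwise put $\rho=|b-y|$. The derivative is nonzero only for $|a-y|<\rho$, a set of length at most $\rho+\kappa$ in $[0,1]$. There its modulus is $2\gamma_y(b,b)/(\rho+\kappa)$.

For $p,p'\in L^1[0,1]$ let $\Phi(b)=\int_0^b(p-p')$. Write $p\succ p'$ if, for all $\eta$ and all $y\in[\eta,1-\eta]$,
$$\frac1{2\eta}\int_{y-\eta}^{y+\eta}|\Phi|\le\Psi_y(p)-\Psi_y(p').\tag{3}$$
This relation is transitive and closed in $L^1\times L^1$.

**Lemma A.1.** *For every step function $p$ and interval $J$, we have $p\succ\mathsf E_Jp$.*

*Proof.* Put $p'=\mathsf E_Jp$. The set $\{\Phi\ne0\}$ is a finite union of disjoint open intervals $J_k\subset J$, and $p=p'$ almost everywhere outside them. Let $s_k$ be the sign of $\Phi$ on $J_k$. Define the antisymmetric function
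$$\sigma(b,a)=\begin{cases}s_k\operatorname{sgn}(a-b)&\text{if $a,b$ lie in the same }J_k,\\ \operatorname{sgn}(p'(b)-p'(a))&\text{otherwise.}\end{cases}$$
Since $p'$ is constant on $J$, we have $|p'(b)-p'(a)|=\sigma(b,a)(p'(b)-p'(a))$. Also $|p(b)-p(a)|\ge\sigma(b,a)(p(b)-p(a))$. Therefore
$$\Psi_y(p)-\Psi_y(p')\ge\frac14\sum_k\int_{J_k}\Phi'(b)\,h(b)\,db,\qquad h(b)=\int_0^1\sigma(b,a)\gamma_y(a,b)\,da .$$

For $a\notin J_k$, the value $\sigma(b,a)$ does not depend on $b\in J_k$. So $h$ is Lipschitz on $J_k$, with
$$h'(b)=-2s_k\gamma_y(b,b)+\int_0^1\sigma(b,a)\,\partial_b\gamma_y(a,b)\,da .$$
As $\Phi$ vanishes at the ends of $J_k$,
$$\int_{J_k}\Phi'h=-\int_{J_k}\Phi h'\ge\int_{J_k}|\Phi(b)|\Big(2\gamma_y(b,b)-\int_0^1|\partial_b\gamma_y|\,da\Big)db .$$
Now (2) gives (3). ∎

**Lemma A.2.** *If $p$ is bounded and $p'(u)=\mathbb E[p(U_{j-1})\mid U_j=u]$, then $p\succ p'$.*

*Proof.* We use two classical facts of Whitney and Loewner (Pinkus, 2010, Chapters 2 and 6):

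- Nonsingular TN matrices are dense among square TN matrices.
- Every nonsingular TN matrix is a product of positive diagonal matrices and matrices $I+cE_{i,i\pm1}$, where $c\ge0$ and $E_{i,i'}$ is a matrix unit.

Let $A=A_1\cdots A_k$ be such a product, with entries summing to one. Let $(Z_0,\dots,Z_k)$ be the Markov chain with law $\prod_lA_l(z_{l-1},z_l)$. Then $(Z_0,Z_k)$ has law $A$.

Fix a function $v$ on the states. For each $l$, divide $[0,1]$ into consecutive intervals of lengths $\mathbb P(Z_l=i)$. Let $p_l$ equal $\mathbb E[v(Z_0)\mid Z_l=i]$ on the $i$th interval.

A diagonal factor gives $p_l=p_{l-1}$. A factor $I+cE_{i,i\pm1}$ allows only the move $i\to i\pm1$. The interval of state $i\pm1$ then absorbs an adjacent part of the interval of state $i$, of length equal to the probability of the move. Call the enlarged interval $J$. The Markov property gives $p_l=\mathsf E_Jp_{l-1}$. By Lemma A.1, $p_0\succ p_k$.

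The functions $p_0$ and $p_k$ depend only on $A$ and $v$, continuously in $L^1$. By density, $p_0\succ p_k$ also holds when $A$ is the cell matrix of $(U_{j-1},U_j)$. Let $\Pi$ denote averaging over the $N$ cells. We have shown that
$$\Pi p\succ\Pi\,\mathbb E[\Pi p(U_{j-1})\mid U_j=\cdot\,].$$
Let $N\to\infty$. ∎

### A.3 The variation inequalities

Let $p_0$ be a bounded probability density, and put $p_j(u)=\mathbb E[p_0(U_0)\mid U_j=u]$. Then $\langle p_j,f\rangle=\mathbb E[p_0(U_0)f(U_j)]$. By the Markov property and Lemma A.2,
$$p_0\succ p_1\succ\dots\succ p_m .$$

*Proof of Theorem 2.3.* By (1),
$$\Psi_y(p_0)\le\frac14\int_0^1 p_0(a)\int_0^1\frac{db}{\max\{|a-y|,|b-y|\}}\,da\le\frac12\int_0^1 p_0(a)\log\frac e{|a-y|}\,da .$$
Sum (3) over $j$ and let $\eta\to0$. This bounds
$$\sum_j\big|\mathbb E\big[p_0(U_0)(\mathbf 1\{U_j\le y\}-\mathbf 1\{U_{j-1}\le y\})\big]\big|$$
by the right-hand side above. Take $p_0$ uniform on intervals shrinking to a point. Lebesgue's differentiation theorem gives the inequality.

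For sharpness take $y=1/2$, $\lambda>1$ and a small $d>0$. Resample successively on the nested intervals $[y-\lambda^kd,\,y+\lambda^{k+1}d]$ for even $k$ and $[y-\lambda^{k+1}d,\,y+\lambda^kd]$ for odd $k$, starting at $k=0$. From a point at distance between $d/2$ and $d$ from $y$, the conditional probability alternates between $1/(1+\lambda)$ and $\lambda/(1+\lambda)$. It does so for $\log(1/d)/\log\lambda-O_\lambda(1)$ steps. Letting $d\to0$, the best factor is at least $(\lambda-1)/((\lambda+1)\log\lambda)$, which tends to $1/2$ as $\lambda\downarrow1$. ∎

*Proof of Theorem 2.4.* Write $\xi_j=\psi_j(U_j)$ with $\psi_j$ nondecreasing, so that $W_q(\xi_{j-1},\xi_j)=\|\psi_j-\psi_{j-1}\|_q$. Take $\eta=1/(2N)$.

*Step 1: smoothing.* Let $\bar\psi(i)$ be the mean of $\psi$ on $C_i$. Let $\mathsf S\psi$ interpolate these values linearly between cell centers, and be constant on the two outer half-cells. The operator $\mathsf S$ has a doubly stochastic kernel that links only equal or adjacent cells. Put
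$$\Omega\psi(a)=\int\mathsf S(a,b)\,|\psi(a)-\psi(b)|\,db\ \ge\ |\psi-\mathsf S\psi|(a).$$

Truncate $\psi_j$ at $\pm\lambda$. The remainder has $L^q$ norm at most $B^2/\lambda$. For the truncated function, $\Omega$ is at most $2\lambda$ and, by monotonicity, has integral at most $6\lambda/N$. With $\lambda=BN^{1/(2q)}$ we get
$$\|\Omega\psi_j\|_q\le2B^2/\lambda+6\lambda N^{-1/q}=8BN^{-1/(2q)}.\tag{4}$$

*Step 2: a pointwise bound.* Define
$$\Lambda(p,\psi)=\sum_{i=1}^{N-1}\big(\bar\psi(i+1)-\bar\psi(i)\big)\Psi_{i/N}(p).$$
This is linear in $\psi$, and nonnegative when $\psi$ is nondecreasing. In that case, integration by parts and (3) give
$$|\langle p_j-p_{j-1},\mathsf S\psi\rangle|\le\Lambda(p_{j-1},\psi)-\Lambda(p_j,\psi).\tag{5}$$

Since $\Psi_0=\Psi_1=0$, summation by parts gives $\Lambda(p,\psi)=-\int_0^1\Pi\psi(y)\,\partial_y\Psi_y(p)\,dy$. For $p\ge0$, (1) then yields
$$|\Lambda(p,\psi)|\le\langle p,\mathsf H_0\Pi|\psi|\rangle,\qquad\mathsf H_0f(a)=6\int_0^1\frac{f(y)\,dy}{\max\{|a-y|,\eta\}}.$$
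The kernel of $\mathsf H_0$ is symmetric, with row integrals at most $12\log(eN)$. Hence the positive operator $\mathsf H=\mathsf H_0\Pi+\mathsf S$ has norm at most $13\log(eN)$ on $L^q$ and on $L^\infty$.

Apply (5) with $\psi=\psi_{j-1}$, sum over $j$, and drop the term $-\Lambda(p_m,\psi_m)\le0$. This gives
$$\sum_j\big|\langle p_j,\mathsf S\psi_j\rangle-\langle p_{j-1},\mathsf S\psi_{j-1}\rangle\big|\le\langle p_0,\mathsf H|\psi_0|\rangle+\sum_j\langle p_j,\mathsf H|\psi_j-\psi_{j-1}|\rangle .$$
Shrink $p_0$ to a point as before, and undo the smoothing. Almost surely,
$$\sum_j\big|\mathbb E[\xi_j-\xi_{j-1}\mid U_0]\big|\le\mathsf H|\psi_0|(U_0)+\mathbb E[R\mid U_0],\tag{6}$$
where
$$R=\sum_{j=1}^m\mathsf H|\psi_j-\psi_{j-1}|(U_j)+2\sum_{j=0}^m\Omega\psi_j(U_j).$$
Together with (4), this proves the theorem with $\|\xi_0\|_q$ in place of $\kappa_q$.

*Step 3: localization.* For $x\in\mathbb R$ put $\xi_j^x=\mathbf 1\{\xi_j>x\}$, and let $R^x$ be the corresponding version of $R$. Then
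$$\xi_j-\xi_{j-1}=\int(\xi^x_j-\xi^x_{j-1})\,dx,\qquad R=\int R^x\,dx .$$
Let $\tau_x$ be the first $j$ with $\xi_j^x\ne\xi_0^x$. Increments before $\tau_x$ vanish, and the increment at $\tau_x$ has modulus one. On $\{\tau_x=k\}$, use the Markov property and apply (6) to $\xi^x_k,\dots,\xi^x_m$. Summing over $k$ gives
$$\sum_j\big|\mathbb E[\xi^x_j-\xi^x_{j-1}\mid U_0]\big|\le\big(1+13\log(eN)\big)\mathbb P(\tau_x\le m\mid U_0)+\mathbb E[R^x\mid U_0].$$
Integrate over $x$, using $\int\mathbf 1\{\tau_x\le m\}\,dx=\max_j\xi_j-\min_j\xi_j$, and take $L^q$ norms. ∎

### A.4 Haar coefficients

Let $M(s,t)=\mathbb E[\xi_s\xi'_t]$, where $\xi_s$ is a function of $X_s$ and $\xi'_t$ is a function of $X_t$. Fix a block on $R_D$, and let $u$ be the midpoint of $D$.

If the first factor of the block is a wavelet, let $(s_j)$ be a grid of step $\ell/2$ in $D^-$, and put
$$\Sigma^-=\sum_j\big|\mathbb E[\xi_{s_j}-\xi_{s_{j-1}}\mid X_u]\big|.$$
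If it is constant, the grid is a single point $s\in D^-$, and $\Sigma^-=|\mathbb E[\xi_s\mid X_u]|$. Define $\Sigma^+$ on $D^+$ in the same way from $\xi'$. Each grid has at most $1/\alpha$ points.

**Lemma A.3.** *With "ave" denoting the uniform average over the positions of the two grids,*
$$\sum_{\phi\in\text{block}}|\langle M,\phi\rangle|\le\sqrt\alpha\ \operatorname{ave}\,\mathbb E[\Sigma^-\Sigma^+].$$

*Proof.* The coefficient of $f$ against the Haar wavelet on $[c,c+\ell)$ is
$$\ell^{-1/2}\int_0^{\ell/2}[f(c+v)-f(c+v+\ell/2)]\,dv .$$
Its coefficient against the constant function is $\sqrt\ell$ times its mean. Apply this in each variable. Given $X_u$, the increments on the two sides of $u$ are independent, so their conditional expectations factorize. Take absolute values and sum. ∎

Theorems 2.3 and 2.4 apply to $\Sigma^\pm$ once $u$ is added to the grid as its first point.

### A.5 Proof of Theorem 4.1

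**Upper bound.** All constants here are universal.

*Step 1: marginals.* Let $d_b=\sup_{t\in C_b}\|\widehat F_t-F_t\|_\infty$. Put $d(t)=d_b$ on $C_b$, and $\bar d=\sum_bd_b$. Then $|\widehat U_t-U_t|\le d(t)$ and $\int_0^1 d(t)\,dt=\bar d/N$.

Given their number, the values observed in $C_b$ are independent draws from the average of $F_t$ over $C_b$. By (K) and the Dvoretzky–Kiefer–Wolfowitz inequality,
$$\mathbb E\bar d\le V+CN\sqrt{N/n}\le V+C.$$

From now on condition on the first half of the sample, and put $V'=1+V+\bar d$. Define
$$M_{i,v}(s,t)=\mathbb P(\widehat U_s\in C_i,\ U_t\le v).$$
Let $M^*_{i,v}$ be the same probability with $\widehat U_t$ in place of $U_t$. Let $\mathsf P$ be the orthogonal projection onto the span of $\mathcal E$, so that $\mathbb E\widehat M_{i,v}=\mathsf PM^*_{i,v}$. Let $\mu$ be Lebesgue measure on $[0,1]$ plus a unit mass at $1$. We claim that
$$\int\sum_i\mathbb E\|\widehat M_{i,v}-M_{i,v}\|_1\,d\mu(v)\le CV'L^3/N.\tag{7}$$

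*Step 2: variance and rank error.* Only the $O(L)$ scales $\delta\ge N^{-2}$ occur in $\mathcal E$. Each has $1/(2\delta)$ squares. A square has $O(\log(e/\alpha))$ blocks of area $\alpha$, and hence $O(L\delta N^2)$ retained functions. So $|\mathcal E|\le CL^2N^2$.

The events $\{\widehat U_S\in C_i\}$ are disjoint, so the variances of a given coefficient sum over $i$ to at most $C/n$. By Cauchy–Schwarz,
$$\sum_i\mathbb E\|\widehat M_{i,v}-\mathsf PM^*_{i,v}\|_1\le C\sqrt{N|\mathcal E|/n}\le CL/N.$$

Projection onto one block is an $L^1$ contraction, so $\mathsf P$ has $L^1$ norm at most $CL^2$. Also $\sum_i|M^*_{i,v}-M_{i,v}|(s,t)\le2d(t)$. Therefore
$$\sum_i\|\mathsf P(M^*_{i,v}-M_{i,v})\|_1\le CL^2\bar d/N.$$

*Step 3: bias.* The indicator of $\widehat U_s\in C_i$ is a difference of two variables of the form $\mathbf 1\{\widehat U_s>c\}$. Each is a nondecreasing function of $X_s$, and its $W_1$ variation is the variation of $s\mapsto\mathbb P(\widehat U_s>c)$. Within a time bin this is the probability of a fixed half-line. Between bins $b<b'$ it changes by at most $d_b+d_{b'}$. So the variation is at most $V+2\bar d$.

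Apply Lemma A.3 to $M_{i,v}$. Theorem 2.4, with $q=1$ and $\alpha^{-2}$ in place of $N$, gives $\mathbb E\Sigma^-\le CV'\log(e/\alpha)$. Theorem 2.3 gives $\int\Sigma^+d\mu(v)\le C$ almost surely. For constant factors, and for $v=1$, these bounds are immediate. Since $\|\phi\|_1=\sqrt\alpha$, one block contributes at most $CV'\alpha\log(e/\alpha)$ to $\int\|M_{i,v}-\mathsf PM_{i,v}\|_1\,d\mu(v)$.

On a square of side $\delta\ge N^{-2}$, the omitted blocks have $\alpha<\delta/N^2$ and contribute at most $CV'L^2\delta/N^2$ in total. Summing over squares, scales and the $N$ values of $i$ gives $CV'L^3/N$. The smaller squares have total area at most $N^{-2}$, and $\sum_iM_{i,v}\le1$. This proves (7).

*Step 4: conditioning.* Fix $s<t$. Put $\pi_i=M_{i,1}\le1/N+2d(s)$ and, when $\pi_i>0$, put $g_i(v)=M_{i,v}/\pi_i$. The clipped ratio $\widetilde g_i$ satisfies
$$\pi_i|\widetilde g_i(v)-g_i(v)|\le|\widehat M_{i,v}-M_{i,v}|+|\widehat M_{i,1}-M_{i,1}|.$$
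Since $g_i$ is nondecreasing, rearranging $\widetilde g_i$ does not increase the $L^1(dv)$ error.

Total positivity of order two implies that $\mathbb P(U_t\le v\mid X_s=x)$ is nonincreasing in $x$. Replacing it by its mean $g_i(v)$ on each interval $\{x:\widehat F_s(x)\in C_i\}$ thus costs at most $\max_i\pi_i$ in $L^1(dF_s)$. Finally, monotonicity of $\widehat g_i$ gives
$$\int\big|\widehat g_i(\widehat F_t(y))-\widehat g_i(F_t(y))\big|\,dF_t(y)\le2d(t).$$

Integrate these three errors over $s<t$ and use (7). The conditional risk is at most $CV'L^3/N$, and Step 1 finishes the proof.

**Lower bound.**

*Step 1: the family.* Let $N$ be a large even integer, $h=1/N$ and $m=N^2$. For $0\le k\le N$ put $J_k=[(k-1)h,(k+1)h]\cap[0,1]$. Let $Z_0$ be uniform. For $1\le l\le m$, obtain $Z_l$ from $Z_{l-1}$ by resampling on all $J_k$ with $k\equiv l\pmod2$. These intervals partition $[0,1]$. The index $k_l$ of the interval used at step $l$ is a simple random walk on $\{0,\dots,N\}$, reflected at the ends.

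Divide $[0,1/2)$ into equal slots $I_1,\dots,I_m$. Given bits $\beta_{l,k}$, set
$$X_t=\begin{cases}Z_{l-1}&t\in I_l,\ \beta_{l,k_l}=0,\\ Z_l&t\in I_l,\ \beta_{l,k_l}=1,\\ Z_m&t\ge1/2.\end{cases}$$
A bit decides whether one resampling takes place at the start or at the end of its slot. So $X\in\mathcal M$, with uniform marginals. Let the bits with $l\le m/2$, $k\equiv l \pmod 2$ and $N/4\le k\le3N/4$ be free, and set the others to zero. At least $ch^{-3}$ bits are free.

*Step 2: separation.* Fix a free bit, and take $s\in I_l$, $x\in J_k$ and $t\ge1/2$. Let $\mu^\pm$ be the law of $Z_m$ given $k_{l+1}=k\pm1$. If $\beta_{l,k}=1$, the transition law is $\mu^+$ or $\mu^-$, according to the half of $J_k$ containing $x$. If $\beta_{l,k}=0$, it is $(\mu^++\mu^-)/2$. No other bit is involved.

The function $\cos(\pi kh)$ is an eigenfunction of the walk with eigenvalue $\cos(\pi h)$. Hence
$$\int\cos(\pi z)\,d(\mu^--\mu^+)(z)=\frac{\sin\pi h}{\pi h}\,(\cos\pi h)^{m-l-1}\cdot2\sin(\pi kh)\sin(\pi h)\ge ch.$$
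So the two transition distribution functions differ by at least $ch$ in $L^1(dy)$. Integrated over $I_l\times J_k\times[1/2,1]$, they differ by at least $ch^4$. These regions are disjoint for different bits, up to null sets.

*Step 3: information.* Flip a free bit $\beta_{l,k}$. The law of $(X_s,X_t)$ changes only if exactly one of the times, say $s$, lies in $I_l$. Even then, the conditional law of $X_t$ changes only when $X_s\in J_k$, which has probability $2h$.

Let $t\in I_{l+j+1}$ with $j\ge1$. Then $X_t$ is generated from $k_{l+j}$ by a kernel that does not involve the bit. This index is the folded image of a $j$-step simple random walk from $k$. Its first step is prescribed under one hypothesis and fair under the other. The squared Hellinger distance between the conditional laws is therefore at most
$$\chi^2\big(\mathrm{Bin}(j-1,\tfrac12)\,\big\|\,\mathrm{Bin}(j,\tfrac12)\big)=1/j .$$
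For $t\ge1/2$ the same argument gives $1/(m-l)\le2/m$. Earlier slots are treated by time reversal, since resampling kernels are symmetric. For the adjacent slots we use the trivial bound.

Integrating over $s$ and $t$, the squared Hellinger distance for one curve is at most $Chm^{-2}\log m\le Ch^5\log N$. Choose $N\asymp(n\log n)^{1/5}$ with a large enough constant. Neighboring sample laws are then within $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives a risk of at least $ch^{-3}\cdot h^4=ch$.

*Step 4: continuous paths.* Replace the resamplings, one at a time, by Brownian motion reflected in $J_k$ and run at high speed for a short time, with the other points frozen. The result is a continuous strong Markov process with uniform marginals. Let the durations tend to zero and the elapsed Brownian times tend to infinity. The two-time laws then converge in total variation for almost every $(s,t)$. For fixed $n$, the risks converge uniformly over $[0,1]$-valued estimators, so the bound persists. ∎

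### A.6 Proof of Theorem 4.2

**Upper bound.** Put $\theta_\phi=\langle K,\phi\rangle=\mathbb EZ_i(\phi)$.

*Step 1: deviations.* Given the times, $\|Y_{ij}Y_{ij'}\|_2\le B^2+\nu^2$ for $j\ne j'$. Let $H$ count the pairs $j\ne j'$ with $(t_{ij},t_{ij'})$ in the support of $\phi$. The two sides of the support are disjoint or equal. In both cases, multinomial factorial moments give
$$\mathbb EH^2\le2r^2\ell\ell'(1+r\ell)(1+r\ell').$$
By Minkowski's inequality, applied conditionally on the times,
$$\mathbb EZ_i(\phi)^2\le8(B^2+\nu^2)^2(\ell+1/r)(\ell'+1/r).$$

By Chebyshev's inequality, each group mean is within $\tau_\phi$ of $\theta_\phi$ with probability at least $3/4$. By Hoeffding's inequality, so is their median, except with probability $e^{-k/8}\le n^{-5}$. At most $Cn^3L$ functions are retained. So with probability at least $1-1/n$, every thresholded coefficient has error at most $\min\{|\theta_\phi|,3\tau_\phi\}$. We work on this event.

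*Step 2: one square.* Let $\lambda_D$ be the $W_2$ variation of the marginals on $D$, and put $w_D=\min\{1,\omega_D+\lambda_D+\delta\}$. Apply Theorem 2.4 with $q=2$ and $N=\alpha^{-8}$. It gives $\|\Sigma^\pm\|_2\le Cw_D\log(e/\alpha)$ for a wavelet factor. For a constant factor, $\|\Sigma^\pm\|_2\le B$. By Lemma A.3, every block other than the constant one satisfies
$$\sum_{\phi\in\text{block}}|\theta_\phi|\le Cw_D\sqrt\alpha\,\log^2(e/\alpha).\tag{8}$$

If such a block is retained, with threshold $\tau$, its squared error is at most
$$C\min\{\tau^2\delta^2/\alpha,\ \tau w_D\sqrt\alpha\,L^2\}.$$
When $\ell,\ell'>1/r$, the first term is at most $CL\delta^2/n$. Otherwise $\tau^2\le CL/(nr)$, and the inequality $\min\{x,y\}\le x^{1/3}y^{2/3}$ gives the bound $CL^2(\delta w_D/(nr))^{2/3}$.

A square has $O(L^2)$ retained blocks. By (8), its omitted blocks contribute at most $Cn^{-3}L^5$. The constant block contributes at most $CL(\delta^2+r^{-2})/n$. Since $\delta^2\ge1/(4n)$, the $L^2$ error $E_D$ on $R_D$ obeys
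$$E_D^2\le CL^4\Big[\frac{\delta^2}n+\Big(\frac{\delta w_D}{nr}\Big)^{2/3}\Big]+\frac{CL}{nr^2}.\tag{9}$$

On a diagonal square $D\times D$, the oscillation of $K$ is at most $2B\min\{B,\omega_D\}$. The squared error there is at most
$$C\delta_0^2\min\{1,\omega_D^2\}+CL(\delta_0^2+r^{-2})/n.\tag{10}$$

*Step 3: summation.* Squares $R_D$ of one scale have disjoint rows and disjoint columns. Their joint contribution to the operator norm is thus at most $\max_DE_D$. The same holds for their mirror images and for the diagonal squares. Summing over the $O(L)$ scales with $w_D\le1$, (9) and (10) give $\|\widehat K-K\|_{\rm op}\le CL^2\epsilon_{n,r}$.

Under (Q), we have $\sum_Dw_D^2\le C$ at each scale. By Hölder's inequality, $\sum_D(\delta w_D)^{2/3}\le C$ at each scale. There are $O(1/\delta_0)$ squares in all. Summing (9) and (10) gives
$$\|\widehat K-K\|_2^2\le C\Big[\frac{L^4}n+\frac{L^5}{(nr)^{2/3}}+\frac L{nr^2\delta_0}+\delta_0^2\Big]\le CL^5\epsilon_{n,r}^2 .$$

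**Lower bound.** We use the standard rank-one construction. Let $X_t=c_0f(t)Z$, where $Z$ is standard normal and $f$ is 1-Lipschitz with values in $[1,2]$. For small $c_0$, these processes lie in $\mathcal M$ and satisfy (W) and (Q). The kernel $f\otimes f-g\otimes g$ has rank at most two and squared $L^2$ norm at least $\frac12\|f+g\|_2^2\|f-g\|_2^2$. Its operator norm is therefore at least $\|f-g\|_2$.

The choices $f=1$ and $g=1+n^{-1/2}$ have bounded Kullback–Leibler divergence, even from $n$ complete curves. Le Cam's two-point bound gives the term $n^{-1/2}$.

For the other term, add to $f=1$ a tent of slope one on each member of a subset of $m$ equal intervals. The Varshamov–Gilbert lemma gives at least $2^{m/8}$ such functions at mutual $L^2$ distance at least $c/m$. Even if the variables $Z$ are revealed, the pairwise divergences are at most $Cnr/m^2$. Take $m$ to be a large multiple of $(nr)^{1/3}$. Fano's inequality (Tsybakov, 2009, Chapter 2) then gives the term $(nr)^{-1/3}$. ∎
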